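# Optimal Flows in Generalized Flow Networks: Complexity in Terms of Congested Cuts

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the generalized network flow (GNF) problem, the two flows of each line are tied by a convex decreasing function, and the nodal costs are convex and increasing. A convex relaxation is known to give the optimal injections of every feasible instance, but not the flows that realize them. This paper gives three results on the complexity of finding those flows. First, we present an algorithm for arbitrary graphs whose exponent depends only on the congestion width $k$. This is the largest number of congestible lines in a minimal cut of the region where the relaxation discards surplus. For $m$ lines with bounded limits and slopes, accuracy $\epsilon$ costs $m^{O(k+1)}$ operations plus a term polynomial in $m$ and $\log(1/\epsilon)$. For piecewise-linear data, the algorithm is exact. Second, when the line functions are accessed through an oracle, this exponent is optimal up to a constant factor, and every graph with a minimal cut of $b$ lines carries instances that need $2^{b^{1-o(1)}}$ queries at high accuracy. These lower bounds are unconditional and hold for randomized algorithms that are told the optimal injections. Third, in the same model, a minor-closed class of graphs admits an algorithm polynomial in the size and the number of digits of accuracy if and only if its minimal cuts have bounded size.**

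## I. Introduction

Minimum-cost flow is well understood when the lines are lossless [1] or lose a fixed fraction of their flow [2]. Convex losses are also tractable if surplus commodity may be thrown away, because the problem is then convex [3], [4]. Many physical networks lack this freedom. In a power grid, the output of a generator that cannot be turned down must be consumed by the loads or dissipated by the lines according to their true characteristics.

The generalized network flow (GNF) problem of Sojoudi and Lavaei [5] models this situation with one nonlinear equality per line. They proved that a convex relaxation, called CGNF, finds the optimal injections of every feasible instance. The flows of the relaxation may nevertheless violate the line equations. Fattahi and Lavaei [6] asked when optimal flows can be obtained as well; see also [7]. They showed that the relaxation succeeds at Pareto points, related its failure to congested lines, and observed that the optimal flows can form exponentially many components. These results do not supply an efficient algorithm when the relaxation fails.

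Other work covers parts of the question. Power networks on trees are treated in [8]. For polynomial network problems of bounded treewidth, Bienstock and Muñoz [9] obtain accuracy $\epsilon$ in time polynomial in $1/\epsilon$. Holzhauser, Krumke, and Thielen [10] study the related maximum flow problem with convex gains, for which they prove NP-hardness and give exponential-time exact algorithms.

This paper shows that the relevant quantity is the amount of congestion across a single minimal cut. First, under the assumptions of Section II, we find optimal flows to high accuracy in polynomial time whenever this congestion width is bounded. The graph, the number of cycles, and the total number of congested lines are unrestricted, and no feasible starting point is needed. Second, we prove in the oracle model that the exponent of the algorithm is optimal up to a constant factor. This yields an almost exponential separation between finding optimal injections and finding optimal flows, with no complexity assumption. Third, we characterize the minor-closed classes on which optimal flows can be found efficiently.

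### A. Notations

- Inequalities and maxima of vectors are entrywise. A scalar added to a vector is added to every entry.
- A node set is *connected* if it induces a connected subgraph. The set of lines leaving $S$ is $\delta(S)$, and $\delta(v)=\delta(\{v\})$.
- A *bond* (minimal cut) of a connected graph is a set $\delta(S)$ such that $S$ and its complement are nonempty and connected.
- A *block* is a maximal connected subgraph that has no cut node of its own.
- $\log^*$ is the iterated logarithm.

## II. Problem Statement

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected graph with $n$ nodes and $m$ lines. Parallel lines are allowed and loops are not. A line $e$ with ends $i$ and $j$ takes in the flow $x_{ei}$ at $i$ and the flow $x_{ej}$ at $j$, where

$$x_{ej}=f_{ei}(x_{ei}),\qquad x_{ei}^{\min}\le x_{ei}\le x_{ei}^{\max}. \tag{1}$$

The function $f_{ei}$ is convex and strictly decreasing. So is its inverse $f_{ej}$, and hence (1) can be written from either end. A **flow** is a vector $\mathbf x$ that satisfies (1) on every line. A line is **congested** in $\mathbf x$ if it is at one of its limits. The injection at node $i$ is $P_i(\mathbf x)=\sum_{e\in\delta(i)}x_{ei}$.

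**Generalized network flow (GNF):** Given $\mathbf p^{\min}\le\mathbf p^{\max}$, the problem is

$$\underset{\text{flows }\mathbf x}{\text{minimize}}\ \sum_{i\in\mathcal N}f_i(P_i(\mathbf x))\quad\text{subject to}\quad \mathbf p^{\min}\le P(\mathbf x)\le\mathbf p^{\max}. \tag{2}$$

Each cost $f_i:\mathbb R\to\mathbb R$ is convex and nondecreasing. We assume that a number $L\ge2$ is given such that all limits lie in $[-L,L]$, the line functions are continuous with slopes in $[-L,-1/L]$, and the costs are $L$-Lipschitz.

*Definition 1:* An **$\epsilon$-solution** is a flow whose injections violate their limits by at most $\epsilon$ and whose cost exceeds the optimal value of (2) by at most $\epsilon$. It satisfies (1) exactly.

Two models of computation are used:

- In the **oracle model**, real arithmetic has unit cost. A query, also of unit cost, returns the value and a subgradient of one function $f_{ei}$ or $f_i$ at one point.
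- In the **piecewise-linear model**, all functions are given explicitly by rational pieces, and bit operations are counted.

Orient the lines in any way and describe a flow by its values at the tails. These *tail coordinates* range over a box, and every $P_i$ is convex in them. Therefore,

$$\underset{\text{flows }\mathbf y}{\text{minimize}}\ \ C(\mathbf y)=\sum_{i\in\mathcal N}f_i\big(\max\{P_i(\mathbf y),p_i^{\min}\}\big)\quad\text{subject to}\quad P(\mathbf y)\le\mathbf p^{\max} \tag{3}$$

is a convex program. It is the variant of CGNF that discards surplus at the nodes instead of on the lines. Its optimal value $C^*$ is at most that of (2).

We use the following standard fact [11, Ch. 5]. Consider a feasible convex program on a box of diameter $R$ in $\mathbb R^m$, with an $M$-Lipschitz objective and polynomially many $M$-Lipschitz constraints. With $\mathrm{poly}(m,\log(2+MR/\eta))$ operations and queries, one can find a point of the box that is within $\eta$ of optimality and violates each constraint by at most $\eta$.

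*Definition 2:* For $\epsilon\ge0$, let $\mathcal Y_\epsilon$ be the set of flows $\mathbf y$ with $P(\mathbf y)\le\mathbf p^{\max}+\epsilon$ and $C(\mathbf y)\le C^*+\epsilon$. A line is **congestible** if it is congested in some $\mathbf y\in\mathcal Y_\epsilon$. A node $i$ is **oversupplied** if $P_i(\mathbf y)<p_i^{\min}$ for some $\mathbf y\in\mathcal Y_\epsilon$. The subgraph induced by the oversupplied nodes is $\mathcal G_\epsilon$.

*Definition 3:* The **congestion width** $k_\epsilon$ is the largest number of congestible lines joining two disjoint connected node sets of $\mathcal G_\epsilon$. The largest number of congestible lines in a block of $\mathcal G_\epsilon$ is $c_\epsilon$. Both are zero if $\mathcal G_\epsilon$ has no line. The size of the largest bond of $\mathcal G$ is $b(\mathcal G)$.

Two disjoint connected sets in a connected graph can be enlarged to the two sides of a bond. Hence $k_\epsilon\le b(\mathcal G)$.

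*Example 1:* Consider lines with the function $f(t)=-t+|t|/2$ on $[-a_e,a_e]$. The loss $t+f(t)$ is at most $a_e/2$, with equality only at the limits.

1) Join each of the nodes $0,\dots,h-1$ to the next node by two such lines with $a_e=1$. Fix the injection at $0$ for node $0$ and at $1$ for the others. The injections add up to the largest possible total loss, so all lines are congested. Starting from node $0$, each pair must carry $(1,-1)$ or $(-1,1)$. There are $2^h$ isolated optimal flows, while the zero flow solves (3). Here $b(\mathcal G)=2$.

2) Place the lines in parallel between two nodes, with positive integers $a_e$, and fix the injections at $0$ and $\frac12\sum_e a_e$. A feasible flow is now a choice of signs with $\sum_e\pm a_e=0$. This is the NP-complete Partition problem [12].

## III. Absorbing the Surplus

The nonconvex constraints in (2) are the lower limits on the injections. This section solves them alone, in a network where only some limits are enforced.

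*Definition 4:* Let $K\subseteq\mathcal E$ and $D\subseteq\mathcal N$. The lines outside $K$ are **free**. In the **auxiliary network**, each free line has no limits, and its function is extended affinely with slope $-2mL$ to the left of its interval and slope $-1/(2mL)$ to the right. A flow $\mathbf x$ of this network is **absorbing** if $P_i(\mathbf x)\ge p_i^{\min}$ for all $i\in D$.

The extended functions are convex decreasing bijections of $\mathbb R$, and the rule is the same from both ends. All flows in this section belong to the auxiliary network, where a free line is never congested.

The first lemma uses the cycle calculation of [6, Example 3]. It parallels the extreme-flow property of concave-cost networks [13].

*Lemma 1:* Consider a subnetwork whose free lines form a forest. For every flow $\mathbf x$ on it, there is a flow $\mathbf x'$ with $P(\mathbf x')\ge P(\mathbf x)$ whose uncongested lines form a forest.

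*Proof:* Suppose that the uncongested lines contain a cycle $e_1,\dots,e_h$, where $e_j$ joins $v_{j-1}$ to $v_j$ and $v_h=v_0$. We may take $e_1\in K$. Let $t_j$ be the flow entering $e_j$ at $v_{j-1}$, and let $\varphi_j$ be the line function from that end. The injections at $v_1,\dots,v_{h-1}$ stay fixed if $t_{j+1}=a_j-\varphi_j(t_j)$ for suitable constants $a_j$. Each $t_j$ is then a continuous, increasing, concave function of $t_1$.

The values of $t_1$ that respect all limits form a compact interval, and some line of the cycle is congested at each endpoint. Up to a constant, the injection at $v_0$ equals $t_1+\varphi_h(t_h)$, which is convex in $t_1$. Moving to the better endpoint lowers no injection and increases the number of congested lines. Repeating this step proves the lemma. ■

We next search over these forests by merging subtrees, as in the send-and-split method [14]. The point is that the merges can be ordered so that every intermediate set is one side of a bond. Define

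$$N(c,k)=\sum_{0\le j\le 3k/2}\binom cj2^j\ \le\ \min\big\{3^c,\ (2c+1)^{3k/2}\big\}. \tag{4}$$

*Lemma 2:* Let $H$ be a connected subnetwork with node set $V$ and no cut node, whose free lines form a forest. Suppose that $H$ has at most $c$ lines of $K$, and at most $k$ of them in any bond. Fix a node $r$ and numbers $d_i$, $i\in V$. With $N(c,k)\,\mathrm{poly}(m)$ operations, one can find a flow on $H$ that maximizes $P_r$ subject to $P_i\ge d_i$ for $i\ne r$, or determine that these constraints are infeasible.

*Proof:* All cuts are taken in $H$. Call a nonempty set $S\subseteq V$ a *shore* if $S$ is connected and $V\setminus S$ is connected or empty. For $v\in S$, put $\partial(S,v)=\delta(S)\setminus\delta(v)$.

A *state* $(S,v,\sigma)$ consists of a shore $S$, a node $v\in S$ with $\partial(S,v)\subseteq K$, and a choice $\sigma$ of one limit for every line of $\partial(S,v)$. A *realization* is a flow on the lines inside $S$ that, together with $\sigma$, gives $P_i\ge d_i$ on $S\setminus\{v\}$. Its *value* is the total flow that $v$ sends into the lines inside $S$.

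*Recursion.* Set $w(S,v,\sigma)=0$ if $S=\{v\}$. Otherwise, a *split* of the state consists of:

- a partition of $S$ into shores $A\ni v$ and $B$;
- a line $e$ from $v$ to a node $u\in B$, such that all other lines between $A$ and $B$ belong to $K$;
- an extension $\rho$ of $\sigma$ that places those other lines at limits.

The domain of $\rho$ contains $\partial(A,v)$ and $\delta(B)\setminus\{e\}$. Restricting $\rho$ therefore gives states $(A,v,\rho)$ and $(B,u,\rho)$. Discard the split if either has $w=-\infty$. Otherwise, define

$$t=d_u-w(B,u,\rho)-\sum_{g\in\delta(B)\cap\delta(u),\ g\ne e}\rho_{gu}, \tag{5a}$$

$$\text{score}=w(A,v,\rho)+\bar f_{eu}(t)+\sum_{g\in\delta(B)\cap\delta(v),\ g\ne e}\rho_{gv}. \tag{5b}$$

Here $\bar f_{eu}(t)$ is the largest $x_{ev}$ compatible with $x_{eu}\ge t$. It equals $f_{eu}(t)$ for a free line. For $e\in K$, it equals $f_{eu}(\max\{t,x_{eu}^{\min}\})$ if $t\le x_{eu}^{\max}$, and $-\infty$ otherwise. Let $w(S,v,\sigma)$ be the largest score, or $-\infty$ if no split remains. By induction, every finite $w$ is the value of a realization, which is recovered from the maximizing splits.

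*Optimality.* Take any flow satisfying the constraints. By Lemma 1, it is dominated in injections by a flow $\mathbf x$ whose uncongested lines lie in a spanning tree. Root this tree at $r$. Call $(S,v)$ *good* if $S$ is a shore consisting of $v$ and the full subtrees of some of its children. The lines of $\partial(S,v)$ are then outside the tree, so $\mathbf x$ defines a state. We claim that $w$ of this state is at least the value of $\mathbf x$.

The claim is clear for $S=\{v\}$. Otherwise, choose a child $u\in S$ of $v$, with subtree $B$, as follows. If $S=V$, choose any child. If $S\ne V$, the connectivity of $H-v$ gives a line from $S\setminus\{v\}$ to $V\setminus S$, and we choose $B$ to contain its end in $S$.

In both cases, $A=S\setminus B$ is connected and has the connected complement $B\cup(V\setminus S)$. The set $B$ is a shore because it is a full subtree. Thus $(A,v)$ and $(B,u)$ are good. The tree line $e$ from $v$ to $u$, with the limits attained by $\mathbf x$, defines a split. The induction hypothesis for $B$ gives $t\le x_{eu}$, and so $\bar f_{eu}(t)\ge x_{ev}$. The hypothesis for $A$ and (5b) now prove the claim. Consequently, $w(V,r,\emptyset)$ is the required maximum.

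*Counting.* Let $F$ be the domain of $\rho$ in a split. Every line of $F$ belongs to $K$ and to exactly two of $\delta(A)$, $\delta(B)$, and $\delta(S)$. Each of these cuts is a bond or is empty. Hence $|F|\le3k/2$, and there are at most $N(c,k)$ choices of $(F,\rho)$.

Given $F$, $e$, and $v$, the set $B$ is the component of $u$ in $H-F-e$. The set $V\setminus S$ is empty or is a component of $H-F-v$. There are therefore at most $2m(n+1)N(c,k)$ splits in total. They can be listed in this way and processed in increasing order of $|S|$. ■

*Lemma 3:* Suppose that each block of the subgraph induced by $D$ has at most $c$ lines of $K$, and that at most $k$ lines of $K$ join any two disjoint connected subsets of $D$. With $N(c,k)\,\mathrm{poly}(m)$ operations, one can find an absorbing flow or determine that none exists. The entries of the flow have magnitude $(mL)^{O(m)}$. In the piecewise-linear model, all computed numbers have polynomial bit length.

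*Proof:* Let $Z$ be the union of the components of $(\mathcal N,\mathcal E\setminus K)$ that contain a cycle or a node outside $D$. Assign distinct incident free lines to the nodes of $Z\cap D$. To do so in one component, orient a spanning tree toward a node outside $D$, or orient a connected spanning subgraph with one cycle toward and around that cycle.

Let each node of $Z\cap D$ send $6mL$ into its assigned line. The flow at the other end is at least $-L-4\ge-3L$. If all other lines meeting $Z$ stay within their original limits, every node of $Z\cap D$ has injection at least $6mL-3mL\ge L$, as required.

Each line of $\delta(Z)$ belongs to $K$. Place it at the limit that maximizes its flow at the end outside $Z$, which loses no generality. It remains to satisfy $P_i\ge d_i$ on $\mathcal G-Z$, where $d_i$ is $p_i^{\min}$ minus these fixed contributions. The nodes of $\mathcal G-Z$ lie in $D$, and its free lines form a forest.

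In each component, take an end block $H$ and its cut node $r$, or any node $r$ if only one block is left. Apply Lemma 2, subtract the maximum from $d_r$, and delete $H-r$. This preserves feasibility because $H$ affects the rest of the network only through its contribution at $r$. An absorbing flow exists exactly when every call is feasible and the last node of every component has $d_r\le0$.

Each computed number is given by a formula of polynomial size in the data, using additions, subtractions, and at most one application of each line function. These functions have slopes of magnitude at most $2mL$. The bounds on magnitude and bit length follow. ■

## IV. Finding Optimal Flows

An absorbing flow may be expensive and may exceed the upper injection limits. The next lemma corrects this by interpolation. It is a constructive form of the box-preservation property of [5], [7].

*Lemma 4:* Let $\mathbf x$ and $\mathbf y$ be flows of an auxiliary network, with entries of magnitude at most $R\ge1$, and let $\mathbf x$ be absorbing. Put $\hat{\mathbf p}=\max\{P(\mathbf y),\mathbf p^{\min}\}$. Orient the lines so that $\mathbf y\le\mathbf x$ in tail coordinates. For $0<\eta\le1$, one can find a flow $\mathbf z$ in the box $[\mathbf y,\mathbf x]$ such that

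$$P(\mathbf z)\le\hat{\mathbf p}+\eta,\qquad P_i(\mathbf z)\ge p_i^{\min}-\eta\quad\forall i\in D, \tag{6}$$

using $\mathrm{poly}(m,\log(LR/\eta))$ operations. In the piecewise-linear model, one linear program achieves (6) with $\eta=0$.

*Proof:* Let $\mathbf z$ maximize the concave function

$$\psi(\mathbf t)=\sum_e t_e-\frac{2mR+1}{\eta}\max\Big\{0,\ \max_i\big(P_i(\mathbf t)-\hat p_i\big)\Big\}$$

over the box, to within $\eta/(2m)$. The penalty vanishes at $\mathbf y$, so $\psi(\mathbf z)\ge\psi(\mathbf y)-1$ gives the first inequality in (6).

Suppose that the second fails at $i\in D$. Then $P_i(\mathbf x)-P_i(\mathbf z)>\eta$. A line with head $i$ contributes at least as much to $P_i(\mathbf z)$ as to $P_i(\mathbf x)$. Some line $e$ with tail $i$ therefore has $x_e-z_e>\eta/m$. Raising $z_e$ by $\eta/m$ keeps $P_i$ below $\hat p_i$ and lowers the injection at the head. This raises $\psi$ by at least $\eta/m$, a contradiction.

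For $\eta=0$, maximize $\sum_e t_e$ over the box subject to $P(\mathbf t)\le\hat{\mathbf p}$. The same argument applies with a sufficiently small increment. ■

The algorithm below enforces a line limit or a lower injection limit only after finding a point of $\mathcal Y_\epsilon$ that shows it to be relevant.

**Algorithm 1:** Put $\eta=\epsilon/(nL+1)$. Find a flow $\mathbf y$ with $P(\mathbf y)\le\mathbf p^{\max}+\eta$ and $C(\mathbf y)\le C^*+\eta$. Start with $K=D=\emptyset$ and repeat:

1) Find an absorbing flow $\mathbf x$ by Lemma 3. If none exists, report infeasibility.
2) Obtain $\mathbf z$ from $\mathbf x$ and $\mathbf y$ by Lemma 4.
3) If $\mathbf z$ violates an original line limit, move from $\mathbf y$ toward $\mathbf z$ in tail coordinates as far as the original limits allow. Add a blocking line to $K$.
4) Otherwise, if $P_i(\mathbf z)<p_i^{\min}-\eta$ for some node $i$, add $i$ to $D$.
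5) Otherwise, return $\mathbf z$.

*Theorem 1:* The following statements hold on every graph.

1) In the oracle model, for a feasible instance and $0<\epsilon\le1$, Algorithm 1 returns an $\epsilon$-solution after
$$N(c_\epsilon,k_\epsilon)\,\mathrm{poly}(m)+\mathrm{poly}\big(m,\log(L/\epsilon)\big)$$
operations.
2) In the piecewise-linear model, an exactly optimal flow is found, or infeasibility is detected, in time $N(c_0,k_0)$ times a polynomial in the input length.

*Proof:* Let $\hat{\mathbf p}=\max\{P(\mathbf y),\mathbf p^{\min}\}$. Consider any flow $\mathbf y'$ of the original network with $P(\mathbf y')\le\hat{\mathbf p}+\eta$. It satisfies $P(\mathbf y')\le\mathbf p^{\max}+2\eta$ and

$$C(\mathbf y')\le\sum_i f_i(\hat p_i+\eta)\le C(\mathbf y)+nL\eta\le C^*+\epsilon. \tag{7}$$

Hence $\mathbf y'\in\mathcal Y_\epsilon$.

In Step 3, both $\mathbf y$ and $\mathbf z$ satisfy $P\le\hat{\mathbf p}+\eta$. By convexity, so does the point where the move stops. That point is a flow of the original network in which the blocking line is congested, so this line is congestible. It is not yet in $K$, since $\mathbf z$ respects the limits on $K$.

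In Step 4, $\mathbf z\in\mathcal Y_\epsilon$, so the added node is oversupplied. By (6), it is not yet in $D$.

Thus there are at most $m+n+1$ rounds, and Lemma 3 applies in each of them with $c=c_\epsilon$ and $k=k_\epsilon$. Every feasible flow of (2) is absorbing in every auxiliary network, so a report of infeasibility is correct. A returned flow lies in $\mathcal Y_\epsilon$, has injections at least $\mathbf p^{\min}-\eta$, and costs at most $C(\mathbf z)\le C^*+\epsilon$. It is therefore an $\epsilon$-solution. Since $\log R=O(m\log(mL))$ in Lemma 4, the first statement follows.

For the second statement, take $\epsilon=\eta=0$ and solve (3) as a linear program. If it is infeasible, so is (2). Otherwise, the same proof applies, with bit lengths bounded by Lemma 3. ■

*Corollary 1:* The running times in Theorem 1 are polynomial in each of the following cases:

- The congestion width is bounded.
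- Each block of $\mathcal G_\epsilon$ has $O(\log m)$ congestible lines.
- The largest bond of $\mathcal G$ has bounded size.

*Proof:* Use (4), $c_\epsilon\le m$, and $k_\epsilon\le b(\mathcal G)$. ■

The case $k_\epsilon=0$ is the counterpart of the uncongested case in [6]. The third case covers all graphs in which no line lies on two cycles, including the first network of Example 1.

Theorem 1 also applies to the power flow model of [5], with fixed voltage magnitudes, phase shifters, and angle limits strictly inside the monotone range. It does not cover reactive power or angle constraints around cycles.

## V. Unconditional Lower Bounds

We now show that large bonds force many queries. As is usual in oracle lower bounds [15], a small bump is hidden in one line function. Since that function must remain convex, the other lines have to generate many operating points along a strictly convex curve, and no usable point beyond it.

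A parabola will serve as the curve. Binary encodings of $(t,t^2)$ were used in [16] to construct $0/1$ polytopes with large planar projections. Here the squaring must also be enforced by linear equations in few variables.

### A. Squaring by Linear Equations

*Definition 5:* A **menu** is a finite set of integer vectors. A **squaring system of order $T$** consists of menus, from each of which one vector is chosen, together with linear equations and two linear forms $\xi,\zeta$ in the chosen entries. All coefficients are integers. Every solution must satisfy $\zeta=\xi^2$, and each of $\xi=0,\dots,T-1$ must occur in some solution.

The construction uses multiplication by evaluation, with a recursion of the kind found in [17].

*Lemma 5:* The following squaring systems exist.

1) For integers $r\ge1$ and $Q\ge2$, there is one of order $Q^r$ with at most $9r$ menus, each of size at most $9r^2Q^2$. Its encoding length is polynomial in $rQ$.
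2) For each integer $\beta\ge2$, there is one of order $2^\beta$ with $\beta\,2^{O(\log^*\beta)}$ menus, all equal to $\{0,1\}$. Its encoding length is polynomial in $\beta$.

*Proof:* Choose a prime $q$ with $rQ^2<q\le2rQ^2$. Use the menus

- $a_j\in\{0,\dots,Q-1\}$ for $0\le j<r$;
- $a'_j\in\{0,\dots,q-1\}$ for $0\le j\le2r-2$;
- $(\alpha_l,\alpha'_l)\in\{(\alpha,\alpha^2):\alpha=0,\dots,q-1\}$ for $0\le l\le2r-2$;
- $\mu_l\in\{-2rq,\dots,2rq\}$ and $\mu'_l\in\{-2rq,\dots,2rq\}$ for the same $l$.

Let $[l^j]$ be the remainder of $l^j$ modulo $q$, with $0^0=1$. For each $l$, impose

$$\sum_j[l^j]a_j=\alpha_l+q\mu_l,\qquad\sum_j[l^j]a'_j=\alpha'_l+q\mu'_l. \tag{8}$$

Write $a(z)=\sum_ja_jz^j$ and $a'(z)=\sum_ja'_jz^j$, and put $\xi=a(Q)$ and $\zeta=a'(Q)$.

By (8), the polynomials $a'$ and $a^2$ agree modulo $q$ at $2r-1$ distinct residues. Their degrees are at most $2r-2$, so their coefficients are congruent. All these coefficients lie in $[0,q)$, and so $a'=a^2$ and $\zeta=\xi^2$.

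Conversely, given $0\le\xi<Q^r$, let $a_j$ be its digits, let $a'=a^2$, and let $\alpha_l$ be the remainder of $a(l)$. The quotients in (8) then lie in their menus. There are $9r-4$ menus of size at most $4rq+1\le9r^2Q^2$. This proves the first statement.

For the second, let $S(\beta)$ count the binary menus. If $\beta\le16$, use one binary variable for each value of $\xi$ and require their sum to be $1$. Otherwise, put

$$w=\lceil\log_2\beta\rceil,\qquad Q=2^w,\qquad r=\lceil\beta/w\rceil,\qquad\beta'=3w+1<\beta.$$

Then $q\le2^{\beta'}$. In the first construction, replace each interval menu by its lower endpoint plus a weighted sum of $O(w)$ binary variables with the same range. Replace each pair menu by a squaring system of order $2^{\beta'}$. This is valid because the proof of $\zeta=\xi^2$ used only $\alpha'_l=\alpha_l^2$ from those menus.

We obtain $S(\beta)\le O(\beta)+2rS(\beta')$. Since $r\beta'=O(\beta)$, the ratio $S(\beta)/\beta$ grows by at most a constant factor at each of $O(\log^*\beta)$ levels. The number of equations obeys the same recurrence, and the coefficients have $O(\beta)$ bits. ■

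### B. Networks That Select from a Menu

For a network with two terminals, the *input* is the injection at the first terminal and the *output* is the negative of the injection at the second. The *loss* is the input minus the output.

*Lemma 6:* Let $(s_a,\lambda_a)$, $a=1,\dots,M$, be pairs with distinct integers $s_a$ and rationals $|\lambda_a|\le1/16$. Define

$$\Lambda(s)=\max_a\big(\lambda_a-\tfrac12|s-s_a|\big).$$

There is a two-terminal network, with slopes in $[-3,-1/3]$ and data of polynomial length, such that:

1) For each $a$, some flow with zero internal injections has input $s_a$ and loss $\lambda_a$.
2) Every flow with input $s$ and internal injections in $[-\epsilon,\epsilon]$ has loss at most $\Lambda(s)+3J\epsilon$, where $J$ is the number of internal nodes.

If $M\le2$, the network is one line. In general, it has at most $4M$ lines and is a series of stages, each consisting of one line or two parallel lines.

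*Proof:* Note that $\Lambda(s_a)=\lambda_a$. If $M\le2$, then $\Lambda$ is convex on the interval spanned by the $s_a$. Use the line function $\Lambda(s)-s$ on that interval.

In general, $g(s)=s-\Lambda(s)$ has slopes $1/2$ and $3/2$ and breakpoints $z_1<\dots<z_J$, with $J<2M$. For $0\le i\le J$, obtain $G_i$ from $g$ by prolonging its $(i+1)$-st piece to $+\infty$. Then $G_0$ is affine and $G_J=g$. Moreover, $G_i=g_i\circ G_{i-1}$, where $g_i$ is the identity up to $g(z_i)$ and has slope $1/3$ or $3$ afterwards. Put $g_0=G_0$.

If $g_i$ is concave, stage $i$ is one line with function $-g_i$ on $[-R,R]$. Otherwise, it consists of a line with function $-t$ on $[-R,g(z_i)]$ in parallel with a line with function $-3t$ on $[0,R]$. In both cases, an input $t$ produces an output of at least $g_i(t)$. Choose $R$ to be a large constant multiple of $1+\max_a|s_a|$. Equality is then attainable at every stage starting from any $s_a$, which proves the first statement.

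An injection at the node after stage $i$ shifts the next input by at most $\epsilon$. The remaining composition $g\circ G_i^{-1}$ is increasing with slopes at most $3$. The final output is therefore at least $g(s)-3J\epsilon$. ■

### C. Query Complexity

*Theorem 2:* In each case below, there are a family of feasible instances and an accuracy $\epsilon$ with $\log(L/\epsilon)\le m^{O(1)}$. The instances have the same fixed injections and differ in only one line function. Every randomized algorithm that returns an $\epsilon$-solution with probability at least $1/2$ on each instance needs the stated number of queries in the worst case.

1) On every graph whose largest bond has a sufficiently large size $b$, it needs $2^{\,b/2^{O(\log^*b)}}$ queries.
2) For all $b\ge37$ and $m\ge b^4$, there is a series-parallel graph with at most $m$ lines and largest bond at most $b$ on which it needs $m^{\Omega(b)}$ queries.

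*Proof:* We turn a squaring system of order $T$ into $T$ instances that need $T/2-1$ queries.

*One equation.* Multiply the $i$-th equation by $U^i$ and add, where the integer $U$ exceeds twice the magnitude of every possible residual. The sum holds exactly when all the equations hold. Absorb its constant term into the first menu. Each menu element $a$ now contributes an integer triple $(h_a,\xi_a,\zeta_a)$, and the solutions are the choices whose $h_a$ sum to zero.

Delete the elements that occur in no solution, and identify equal triples within a menu. Two elements of one menu with the same $(h_a,\xi_a)$ can be exchanged in a solution, so they have the same $\zeta_a$. Thus $(h_a,\xi_a)$ determines the element.

Let $W$ be the larger of $T$ and the sum over the menus of $\max_a(|\xi_a|+|\zeta_a|)$. Put

$$\gamma=\frac1{16W^2},\qquad s_a=3Wh_a-\xi_a,\qquad\lambda_a=-\gamma\zeta_a.$$

The $s_a$ in one menu are distinct. Lemma 6 gives a selector for each menu $j$, with function $\Lambda_j$.

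*Instances.* Take two disjoint connected node sets $\mathcal N_1$ and $\mathcal N_2$. Their internal lines, if any, are lossless with wide limits. Connect all selectors from $\mathcal N_1$ to $\mathcal N_2$. For $\theta\in\{0,\dots,T-1\}$, add one more line from $\mathcal N_1$ to $\mathcal N_2$, with function $\phi_\theta(s)-s$ on $[-W,W]$, where

$$\phi_\theta(s)=\gamma\max\big\{s^2,\ 2\theta s-\theta^2+\tfrac19\big\}. \tag{9}$$

This function is convex, is $\frac18$-Lipschitz, and is at most $\frac18$. It differs from $\gamma s^2$ only for $|s-\theta|<\frac13$. Fix the injection of one node of $\mathcal N_2$ at $\gamma/9$ and all other injections at zero. Take $f_i(p)=p$ and $\epsilon=\gamma/(50n)$.

Each instance is feasible. Choose a solution with $\xi=\theta$, operate the selectors accordingly, and give the additional line the input $\theta$. The inputs sum to zero, and the losses sum to $\phi_\theta(\theta)-\gamma\theta^2=\gamma/9$. The lossless lines then balance the nodes on each side.

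*Every $\epsilon$-solution reveals $\theta$.* Let $t_0$ be the input of the additional line and $t_j$ that of selector $j$. Sum the injections over $\mathcal N_1$, and then over $\mathcal N_1\cup\mathcal N_2$. By Lemma 6,

$$\Big|t_0+\sum_jt_j\Big|\le n\epsilon,\qquad\phi_\theta(t_0)+\sum_j\Lambda_j(t_j)\ge\frac\gamma9-4n\epsilon.$$

In each menu, choose an element attaining $\Lambda_j(t_j)$. Let $(h,\xi,\zeta)$ be the sum of their triples. The triangle inequality gives

$$\phi_\theta(t_0)-\gamma\zeta-\tfrac12|t_0-\xi+3Wh|\ \ge\ \frac\gamma9-5n\epsilon\ >\ 0. \tag{10}$$

If $h\ne0$, the left side is at most $\frac18+\frac1{16}-\frac W2<0$. Hence $h=0$ and $\zeta=\xi^2$. The left side of (10) is then at most

$$\phi_\theta(\xi)-\gamma\xi^2-\tfrac38|t_0-\xi|.$$

Since $\xi$ is an integer, this is positive only if $\xi=\theta$ and $|t_0-\theta|<\frac12$.

*Counting queries.* Any query to the additional line function or its inverse receives the same answer as for $\gamma s^2-s$, except for at most one value of $\theta$. Fix the random bits of an algorithm with at most $\nu$ queries, and run it with these reference answers. For all but at most $\nu$ values of $\theta$, its actual run is identical to this one. Its output is correct for at most one of those values. Averaging over the random bits gives $(\nu+1)/T\ge1/2$.

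*Parameters.* For the first case, let $\mathcal N_1$ and $\mathcal N_2$ be the sides of a largest bond. Use Lemma 5, part 2, with at most $b-1$ menus and $\beta=b/2^{O(\log^*b)}$. Every selector is one line. Fix the unused lines of the bond at zero.

For the second case, let $\mathcal N_1$ and $\mathcal N_2$ be single nodes. Use Lemma 5, part 1, with $r=\lfloor(b-1)/18\rfloor$ and $Q=\lfloor m^{1/8}\rfloor$. There are at most $325r^3Q^2\le b^3m^{1/4}\le m$ lines. A bond separating the terminals cuts one stage of each selector, so it has at most $18r+1\le b$ lines. Any other bond cuts off a segment of one selector and has at most four lines. Finally, $T=Q^r=m^{\Omega(b)}$.

In both cases, Lemmas 5 and 6 show that all data have length polynomial in $m$. ■

Since $k_\epsilon\le b(\mathcal G)$, no oracle algorithm has a bound of the form $g(k_\epsilon)\,m^{o(k_\epsilon)}\,\mathrm{poly}(\log(L/\epsilon))$, whatever the function $g$. The exponent in Theorem 1 is thus optimal up to a constant factor.

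On two nodes joined by $m$ lines, the relaxation is solved with polynomially many queries, whereas the flows need $2^{m^{1-o(1)}}$. Theorem 2 concerns high accuracy and specially constructed line functions. It does not exclude running times polynomial in $L/\epsilon$.

## VI. Characterization of Tractable Networks

*Theorem 3:* Let $\mathcal C$ be a minor-closed class of graphs, where contraction retains parallel lines. The following statements are equivalent:

1) The bonds of the graphs in $\mathcal C$ have bounded size.
2) In the oracle model, an $\epsilon$-solution of every feasible instance on $\mathcal C$ can be found with $\mathrm{poly}(m,\log(L/\epsilon))$ operations.

If $\mathrm P\ne\mathrm{NP}$, they are also equivalent to:

3) An exactly optimal flow of every feasible piecewise-linear instance on $\mathcal C$ can be found in polynomial time.

*Proof:* The first statement implies the other two by Corollary 1. If it fails, contracting the sides of large bonds and deleting lines shows that $\mathcal C$ contains the two-node graph with $m$ parallel lines for every $m$. The first case of Theorem 2 then refutes the second statement. An algorithm as in the third statement would decide Partition: run it with a polynomial time limit on the second network of Example 1, and check its output. ■

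## VII. Conclusions

Convex relaxation finds the optimal injections of a feasible GNF problem on every graph, but the difficulty of finding the flows depends on the cuts. Under convexity, monotonicity, and bounded limits and slopes, we have given an algorithm whose exponent is linear in the congestion width. In the oracle model, this exponent is optimal up to a constant factor, and every graph with a large bond carries hard instances. Together, these results identify the minor-closed classes on which optimal flows can be computed efficiently to high accuracy. The best constant in the exponent remains open, as does the removal of the $\log^*$ term in Theorem 2.
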